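# Shift Is Good for a Factor of e: Mismatched Data Mixing at Every Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** Medvedev, Lyu, Li and Srebro showed that, for a given training budget, the best training mixture is almost never the test mixture. We ask whether one mismatched mixture can be better at all budgets at once, and by how much. Suppose every task has the same amount of error to remove. If the tasks are independent, the answer is no: for arbitrary learning curves, the area between the shifted and matched curves on a logarithmic budget axis is proportional to the KL divergence between the mixtures. With transfer, for Bayes-optimal prediction under cross-entropy, the answer is yes, and the supremum of the possible speedups is exactly $\mathrm e=2.718\ldots$ For two tasks we find the optimal speedup in closed form for every pair of test and training proportions. In the extreme case, each of two tasks is learned almost $\mathrm e$ times faster from the other's data than from its own.

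## 1 Introduction

Two students are preparing for different exams, each with a stack of practice questions drawn from their own exam. Neither knows the exam date. Could both be better off, whatever the date, by trading stacks? If so, how much time could they save? *It is worth guessing before reading on.*

Medvedev et al. (2025) show that when the date is known, a student should almost always depart from the exam's mix of topics. They call this *positive distribution shift*. Their mixtures are tuned to one budget, or to the limit of large budgets. But a mixture is often fixed before the length of a run is known, or chosen on short runs and reused on long ones. We therefore ask for a **uniformly positive shift**, one whose whole learning curve lies below the matched curve.

For unrelated topics of equal difficulty there is no such shift. Still, our two students can both gain. Let $\Theta$ be a uniformly random $2\times2$ matrix over $\mathbb F_2$. Given a random nonzero vector $u$, the first student must predict $\Theta u$ and the second must predict $\Theta^\top u$. After $N\ge1$ questions from either stack, $\Theta$ is known unless all $N$ inputs coincided. In that event, a student who kept her own stack is missing two bits on two thirds of her exam. A student who traded is missing one bit on every question. Trading thus lowers both students' cross-entropy by 25% at every budget.

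Our main result says how far this can go. Measure the speedup by the geometric mean, over target errors, of the ratio of sample complexities. Then **two optimal learners can both gain any factor below $\mathrm e$ by trading data, and they cannot both gain more than $\mathrm e$.**

Section 3 proves an exact area law for independent tasks. Section 4 extends it to arbitrary transfer and derives limits on the speedup. Section 5 shows that the two-task limit is sharp for all mixing proportions. Section 6 shows that several standard forms of transfer, including Gaussian process regression, never allow a mutually beneficial trade.

## 2 Setup

**Mixtures and Learning Curves.** We use the framework of Medvedev et al. (2025). There are $K$ tasks, test proportions $\mathbf p$ and training proportions $\mathbf q$. After $N$ i.i.d. examples from the training mixture, the expected error on task $k$ is $\bar e_{N,k}(\mathbf q)$. The test error and the sample complexity are
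$$L_N(\mathbf p,\mathbf q)=\sum_k p_k\,\bar e_{N,k}(\mathbf q),\qquad N_\epsilon(\mathbf p,\mathbf q)=\min\{N:L_N(\mathbf p,\mathbf q)\le\epsilon\}.$$
When $K=2$, we write $p,q$ for the proportions of the first task. Logarithms are natural.

**Balanced Tasks.** Let $J_k$ be the drop in error on task $k$ from no data to unlimited data, and let $J_{\mathbf p}=\sum_kp_kJ_k$. The tasks are *balanced* if all $J_k$ equal some $J>0$. Some such accounting is necessary, since discarding a task with nothing to learn can save an arbitrarily large factor. Our bound on trading data does not assume balance.

**Comparing Whole Curves.** The shift from $\mathbf p$ to $\mathbf q$ is *uniformly positive* if $L_N(\mathbf p,\mathbf q)\le L_N(\mathbf p,\mathbf p)$ for all $N\ge1$, with strict inequality for some $N$. Our main tool is the signed area between the curves on a logarithmic budget axis:
$$\mathrm{Area}(\mathbf p,\mathbf q)=\sum_{N\ge1}\frac{L_N(\mathbf p,\mathbf q)-L_N(\mathbf p,\mathbf p)}{N}.$$
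A uniformly positive shift has negative area. When both curves decrease from $J_{\mathbf p}$ to $0$, we define
$$\mathrm{Speedup}(\mathbf p,\mathbf q)=\exp\left(\frac1{J_{\mathbf p}}\int_0^{J_{\mathbf p}}\log\frac{N_\epsilon(\mathbf p,\mathbf p)}{N_\epsilon(\mathbf p,\mathbf q)}\,d\epsilon\right).$$
In particular, a shift that needs $c$ times less data at every target error has speedup at least $c$.

## 3 Independent Tasks

We begin without transfer. Here the loss and the learning algorithm are arbitrary.

**Model 3.1 (Independent Tasks).** The error on task $k$ is a function $e_k(n_k)$ of the number of examples from that task, with a finite limit $e_k(\infty)\le e_k(0)$. Thus $J_k=e_k(0)-e_k(\infty)$.

This covers the power law and memorization models of Medvedev et al. (2025). Their transfer model adds a term depending only on $N$, which cancels from the area.

**Theorem 3.2 (Area Law for Independent Tasks).** *In Model 3.1, for $\mathbf p,\mathbf q$ with positive entries,*
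$$\mathrm{Area}(\mathbf p,\mathbf q)=\sum_kJ_k\,p_k\log\frac{p_k}{q_k}.$$
*For balanced tasks this equals $J\cdot\mathrm{KL}(\mathbf p\|\mathbf q)$, so the shift is not uniformly positive.*

The shapes of the learning curves do not appear, and they may differ between tasks. The proof is in Appendix A.1.

Take the exam of Medvedev et al. (2025), with $p=0.9$, $q=0.75$ and $e_k(n)=1/(n+1)$. The shift lowers the error by 20% as $N\to\infty$. It raises the error for $1\le N\le6$, which is when most of the learning happens, and the total area is $+0.072$.

## 4 Transfer Learning

We now allow arbitrary relations between tasks. A learner that wastes matched data can gain any amount from a shift, so we study optimal learners.

**Model 4.1 (Bayesian Tasks with Cross-Entropy).** An unknown $\theta$ is drawn from a prior. Given $\theta$, examples are independent. An example $Z_k$ from task $k$ has law $\mathcal D_k^\theta$ on a standard Borel space and carries its task label. The error of a predictive distribution $h_k$ is its excess cross-entropy $\mathrm{KL}(\mathcal D_k^\theta\|h_k)$. The learner outputs the posterior predictive distribution given the training set $S_N$, so
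$$\bar e_{N,k}=I(\theta;Z_k\mid S_N),\qquad J_k=I(\theta;Z_k).$$
We assume that each $J_k$ is finite.

Here $J_k$ is also the information in one example, so balanced tasks have equally informative examples. Supervised learning is included by letting the inputs be independent of $\theta$.

For a training mixture $\mathbf r$ with positive entries, define the *total transfer matrix*
$$W(\mathbf r)_{jk}=\sum_{N\ge0}I(Z_j;Z_k'\mid S_N),$$
where $Z_j,Z_k'$ are two fresh examples. Its entries record how much one extra example of task $j$ helps task $k$, summed over a whole run.

**Theorem 4.2 (Area Law with Transfer).** *In Model 4.1, $W(\mathbf r)$ is symmetric, has nonnegative entries, and satisfies*
$$W(\mathbf r)\,\mathbf r=(J_1,\dots,J_K)^\top.\tag{1}$$
*Given any $\mathbf p,\mathbf q$, discard the tasks that neither uses and put $\mathbf v=\mathbf q-\mathbf p$. Then, as an equality in $(-\infty,\infty]$,*
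$$\mathrm{Area}(\mathbf p,\mathbf q)=J_{\mathbf p}-J_{\mathbf q}+\int_0^1t\;\mathbf v^\top W(\mathbf p+t\mathbf v)\,\mathbf v\,dt.\tag{2}$$

For two balanced tasks, (1) leaves only $W_{12}$ free, and (2) becomes
$$\mathrm{Area}(p,q)=\int_p^q\frac{x-p}{x(1-x)}\bigl(J-W_{12}(x)\bigr)\,dx,\qquad 0\le W_{12}(x)\le\frac{J}{\max(x,1-x)}.\tag{3}$$
Independent tasks have $W_{12}=0$, and two copies of one task have $W_{12}=J$. A uniformly positive shift therefore needs two tasks that transfer to each other *more than identical tasks do*. The room for this is measured by
$$\Gamma(p,q)=\int_p^q\frac{(x-p)\,dx}{\max(x,1-x)^2}=G(q)-G(p),$$
where
$$G(x)=\log\max(x,1-x)+\frac{p(1-x)+(1-p)x}{\max(x,1-x)}.$$

**Theorem 4.3 (Limits on the Speedup).** *In Model 4.1, suppose $J_{\mathbf p},J_{\mathbf q}>0$.*

1. *For any tasks, $\mathrm{Area}(\mathbf p,\mathbf q)\ge-J_{\mathbf p}\log(\mathrm e\,J_{\mathbf q}/J_{\mathbf p})$.*
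2. *For balanced tasks, $|\mathrm{Area}(\mathbf p,\mathbf q)|\le J\cdot\mathrm{KL}(\mathbf p\|\mathbf q)$.*
3. *For two balanced tasks, $\mathrm{Area}(p,q)\ge-J\,\Gamma(p,q)$.*

*In these three cases, a uniformly positive shift has speedup at most $\mathrm e\,J_{\mathbf q}/J_{\mathbf p}$, $\mathrm e^{\mathrm{KL}(\mathbf p\|\mathbf q)}$ and $\mathrm e^{\Gamma(p,q)}$, respectively.*

Both theorems are proved in Appendix A.2.

Part 2 bears on the Conservation Condition of Medvedev et al. (2025), which says that matching is always a stationary point of the test error. They show that at a fixed budget it fails for three or more independent tasks, unless nothing is learned. For balanced tasks and interior $\mathbf p$, part 2 gives $\mathrm{Area}=O(\|\mathbf q-\mathbf p\|^2)$. So once budgets are summed with weights $1/N$, stationarity holds under every pattern of transfer.

## 5 It Can Be Better to Mismatch at Every Budget

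To approach these limits we enlarge the matrix from the introduction. For a large matrix, a product $\Theta u$ typically says nothing about the next such product until almost all of $\Theta$ is known. In contrast, each new product $\Theta^\top u$ reveals one bit of it. We use many such matrices with power law frequencies, which spreads the gain over all budgets.

**Model 5.1 (Two-Way Skills).** Fix an integer $d$, an exponent $\beta\in(0,1)$ and a weight $\eta\in[0,1/3]$. Each skill $k\ge d$ has frequency $\pi_k\propto k^{-1/(1-\beta)}$ and an independent uniform matrix $\Theta_k\in\mathbb F_2^{d\times d}$. Draw $k\sim\pi$ and a uniform nonzero $u\in\mathbb F_2^d$.

- Task 1 gives $(k,u,\Theta_ku)$.
- Task 2 gives $(k,u,\Theta_k^\top u)$ with probability $1-\eta$. Otherwise it gives the index and value of a uniformly chosen fact, out of $m=\lceil\eta d/\pi_d\rceil$ independent uniform $d$-bit facts.

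This is a balanced instance of Model 4.1 with $J=d\log2$. The optimal learner is Gaussian elimination, and its loss is the same for every $\theta$. The facts only serve to protect the start of the curve for some values of $p$.

**Theorem 5.2 (The Two-Task Limit Is Sharp).** *Let $0\le q<p\le1$, $1<c<\mathrm e^{\Gamma(p,q)}$ and $\delta\in(0,1)$. There is an instance of Model 5.1 in which*
$$L_N(p,q)<L_N(p,p)\ \text{ for all }N\ge1,$$
$$N_\epsilon(p,p)\ge c\,N_\epsilon(p,q)\ \text{ for all }0<\epsilon\le(1-\delta)J.$$
*If $p>1/2$, one can take $\eta=0$.*

The case $q>p$ follows by exchanging the tasks.

**Corollary 5.3 (Optimal Speedup).** *For $\mathbf p\ne\mathbf q$, let $S^*(\mathbf p,\mathbf q)$ be the supremum of the speedup over balanced instances of Model 4.1 in which the shift is uniformly positive.*

1. *For two tasks, $S^*(p,q)=\mathrm e^{\Gamma(p,q)}$. In particular, $S^*(1,0)=\mathrm e$.*
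2. *For any number of tasks, $\frac12\mathrm{TV}(\mathbf p,\mathbf q)^2\le\log S^*(\mathbf p,\mathbf q)\le\min\{1,\mathrm{KL}(\mathbf p\|\mathbf q)\}$.*
3. *With or without balance, if the shifts from $\mathbf p$ to $\mathbf q$ and from $\mathbf q$ to $\mathbf p$ are both uniformly positive, the product of their speedups is at most $\mathrm e^2$. Both speedups can be arbitrarily close to $\mathrm e$.*

The proofs are in Appendix B. For a 90/10 exam on balanced topics, studying 75/25 can give a uniformly positive speedup of at most $1.018$, however the topics are related. Studying 10/90 can give a speedup of more than $2$.

## 6 Skills, Parities and Regression

The transfer in Model 5.1 is unusual. In several standard supervised problems $W$ is positive semidefinite, and this removes the gain.

**Theorem 6.1 (Transfer Without a Uniform Gain).** *In Model 4.1, suppose the tasks are arbitrary input distributions for one of the following problems.*

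1. *Skill sets. The skills $\theta_i$ are independent and discrete. An input is a finite set $x$ of indices, and its label is $(\theta_i)_{i\in x}$.*
2. *Linear functions. The vector $\theta$ is uniform in $\mathbb F^n$ for a finite field $\mathbb F$, and the label of $x$ is $\langle\theta,x\rangle$.*
3. *Gaussian process regression. The function $\theta$ is a continuous Gaussian process on $\mathbb R^n$ with bounded covariance. The label of $x$ is $\theta(x)$ plus independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma>0$.*

*Then $\mathrm{Area}(\mathbf p,\mathbf q)\ge J_{\mathbf p}-J_{\mathbf q}$. Hence a uniformly positive shift requires $J_{\mathbf q}>J_{\mathbf p}$, and no trade is uniformly positive for both sides.*

The first case is a stylized form of chain-of-thought training, with arbitrary correlations among the skills a problem uses. In the third case, a stationary kernel makes all inputs equally informative. No covariate shift then lowers the cross-entropy at every sample size. The proof is in Appendix C.

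## 7 Related Works

**Positive Distribution Shift.** González and Abu-Mostafa (2015) and Canatar et al. (2021) found beneficial shifts in linear and kernel regression. Medvedev et al. (2025) treat mixtures and are our starting point. Later work studies computational benefits (Medvedev et al., 2026) and the effect of mixtures on scaling exponents (Wu et al., 2026). Novikov (2026) gives an example in which matched training beats uniform training at small budgets and loses at large ones. Theorem 3.2 shows that for balanced independent tasks, a full-support shift that wins at one budget must lose at another.

**Concavity of Mutual Information.** The closest technical work is by Kireeva and Mourrat (2023). They express second differences of mutual information as conditional mutual informations, which is the identity behind our matrix $W$. They also ask whether the matrix $(I(Z_j;Z_k'))$ is positive semidefinite, and give two channels with $I(Z_1;Z_2')>I(Z_1;Z_1')=I(Z_2;Z_2')$. In our terms, this is a trade that helps both sides at $N=1$. We determine how large the effect can be over a whole learning curve. To our knowledge, the constant $\mathrm e$ and the function $\Gamma$ are new.

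**Borrowed Ideas.** Theorem 3.2 is a binomial analogue of Frullani's integral. For memorization, it reduces to a series for KL divergence used by Zhang and Grabchak (2014). Harmonic weights also govern codes that serve receivers with different numbers of packets (Albanese et al., 1996; Tian et al., 2009). The overlap between rows and columns of a random matrix is familiar from bivariate secret sharing (Ben-Or et al., 1988). The argument for linear functions in Theorem 6.1 is the one that Dughmi et al. (2011) use for matroid rank functions.

## 8 Summary

We asked when a mismatched mixture is better at every budget. For balanced independent tasks, its losses exceed its gains by exactly $J\cdot\mathrm{KL}(\mathbf p\|\mathbf q)$. Transfer can reverse the sign, but for balanced tasks the speedup is at most $\mathrm e$, and for two tasks its optimal value is $\mathrm e^{\Gamma(p,q)}$. These limits average over target errors, so they are compatible with large gains at a single target. Our transfer results concern cross-entropy and Bayes-optimal learners. The exact value of $S^*(\mathbf p,\mathbf q)$ for given mixtures of three or more tasks remains open.

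## References

- A. Albanese, J. Blömer, J. Edmonds, M. Luby, M. Sudan. Priority encoding transmission. *IEEE Trans. Inf. Theory*, 1996.
- M. Ben-Or, S. Goldwasser, A. Wigderson. Completeness theorems for non-cryptographic fault-tolerant distributed computation. *STOC*, 1988.
- A. Canatar, B. Bordelon, C. Pehlevan. Out-of-distribution generalization in kernel regression. *NeurIPS*, 2021.
- S. Dughmi, T. Roughgarden, Q. Yan. From convex optimization to randomized mechanisms: toward optimal combinatorial auctions. *STOC*, 2011.
- C. González, Y. Abu-Mostafa. Mismatched training and test distributions can outperform matched ones. *Neural Computation*, 2015.
- A. Kireeva, J.-C. Mourrat. Breakdown of a concavity property of mutual information for non-Gaussian channels. arXiv:2304.05129, 2023.
- M. Medvedev, K. Lyu, Z. Li, N. Srebro. Shift is good: mismatched data mixing improves test performance. arXiv:2510.25108, 2025.
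- M. Medvedev, I. Attias, E. Cornacchia, T. Misiakiewicz, G. Vardi, N. Srebro. Positive distribution shift as a framework for understanding tractable learning. arXiv:2602.08907, 2026.
- D. Novikov. Learning curves in natural and artificial systems. arXiv:2611.05224, 2026.
- C. Tian, S. Mohajer, S. Diggavi. Approximating the Gaussian multiple description rate region under symmetric distortion constraints. *IEEE Trans. Inf. Theory*, 2009.
- D. Wu, L. Chen, T. Misiakiewicz, M. Mondelli. When do data mixtures improve scaling laws? Insights from high-dimensional regression. arXiv:2609.38011, 2026.
- Z. Zhang, M. Grabchak. Nonparametric estimation of Kullback–Leibler divergence. *Neural Computation*, 2014.

## A Proofs of the Area Laws

### A.1 Independent Tasks

*Proof of Theorem 3.2.* Fix $k$ and let $b_N(x)=\mathbb E\,e_k(\mathrm{Bin}(N,x))$. Put $D=\mathbb E[e_k(B+1)-e_k(B)]$, where $B\sim\mathrm{Bin}(N-1,x)$. Differentiating gives $b_N'(x)=ND$. Conditioning on the last example gives $b_N(x)-b_{N-1}(x)=xD$. Therefore
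$$\sum_{N=1}^M\frac{b_N(q_k)-b_N(p_k)}N=\int_{p_k}^{q_k}\frac{b_M(x)-e_k(0)}x\,dx.$$
For $x>0$, $b_M(x)\to e_k(\infty)$ boundedly, so the right side tends to $J_k\log(p_k/q_k)$. Multiply by $p_k$ and sum over $k$. ∎

### A.2 Transfer Learning

*Proof of Theorem 4.2.* Let $T_N(\mathbf r)_{jk}=I(Z_j;Z_k'\mid S_N)$ and $W_M=\sum_{N<M}T_N$. These matrices are symmetric with nonnegative entries.

By conditional independence, $I(\theta;Z_k'\mid S)=J_k-I(Z_k';S)$ for any training set $S$. By the chain rule, adding one example of task $j$ to $S_N$ therefore lowers the error on task $k$ by $(T_N)_{jk}$. This gives
$$\bar e_{N-1}(\mathbf r)-\bar e_N(\mathbf r)=T_{N-1}(\mathbf r)\,\mathbf r,\qquad \partial_{\mathbf v}\bar e_N(\mathbf r)=-N\,T_{N-1}(\mathbf r)\,\mathbf v.\tag{4}$$
For the second identity, note that the error is symmetric and multilinear in the mixing proportions of the $N$ examples. Each example contributes $\sum_jv_j\bigl(\bar e_{N-1,k}-(T_{N-1})_{jk}\bigr)$ to the derivative, and $\sum_jv_j=0$.

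Summing the first identity gives $(W_M\mathbf r)_k=J_k-\bar e_{M,k}(\mathbf r)$. If $r_k>0$, the infinite training sequence determines $\mathcal D_k^\theta$ almost surely, by the law of large numbers. Mutual information is continuous along increasing $\sigma$-fields, so $I(Z_k';S_M)\uparrow J_k$. Hence $\bar e_{M,k}(\mathbf r)\to0$, which proves (1).

Now let $\mathbf r_t=\mathbf p+t\mathbf v$, which has positive entries for $0<t<1$. By (4) and $\mathbf p=\mathbf r_t-t\mathbf v$, the first $M$ terms of the area sum to
$$-\int_0^1\mathbf p^\top W_M(\mathbf r_t)\mathbf v\,dt=-\int_0^1\mathbf v^\top W_M(\mathbf r_t)\mathbf r_t\,dt+\int_0^1t\,\mathbf v^\top W_M(\mathbf r_t)\mathbf v\,dt.$$
The first term on the right tends to $J_{\mathbf p}-J_{\mathbf q}$ by bounded convergence. For the second, put $\gamma(t)=\mathbf p^\top W(\mathbf r_t)\mathbf q$. By (1),
$$(1-t)\,\mathbf p^\top W\mathbf p+t\gamma=J_{\mathbf p},\qquad(1-t)\gamma+t\,\mathbf q^\top W\mathbf q=J_{\mathbf q}.\tag{5}$$
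In particular $\gamma\le J_{\mathbf p}+J_{\mathbf q}$. Expand $\mathbf v^\top W_M\mathbf v=\mathbf p^\top W_M\mathbf p+\mathbf q^\top W_M\mathbf q-2\mathbf p^\top W_M\mathbf q$. Monotone convergence applies to the first two terms and bounded convergence to the third. This proves (2). ∎

*Proof of Theorem 4.3.* For part 1, substituting (5) into (2) gives
$$\mathrm{Area}(\mathbf p,\mathbf q)=\int_0^1\frac{J_{\mathbf p}-\gamma(t)}{1-t}\,dt.$$
By (5), $\gamma\le J_{\mathbf q}/(1-t)$ and $\gamma\le J_{\mathbf p}/t$. Use the first bound below $t_0=J_{\mathbf p}/(J_{\mathbf p}+J_{\mathbf q})$ and the second above it. The area is then at least
$$\int_0^{t_0}\Bigl(\frac{J_{\mathbf p}}{1-t}-\frac{J_{\mathbf q}}{(1-t)^2}\Bigr)dt-\int_{t_0}^1\frac{J_{\mathbf p}}t\,dt=J_{\mathbf p}\log\frac{J_{\mathbf p}}{J_{\mathbf q}}-J_{\mathbf p}.$$

For part 2, we have $2|v_jv_k|\le v_j^2r_k/r_j+v_k^2r_j/r_k$. Together with (1), this gives $|\mathbf v^\top W(\mathbf r)\mathbf v|\le J\sum_kv_k^2/r_k$. Moreover,
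$$\int_0^1\frac{t\,v_k^2}{p_k+tv_k}\,dt=v_k+p_k\log\frac{p_k}{q_k},$$
and these terms sum to $\mathrm{KL}(\mathbf p\|\mathbf q)$.

For part 3, at $\mathbf r=(x,1-x)$ equation (1) reads
$$xW_{11}+(1-x)W_{12}=J=xW_{12}+(1-x)W_{22}.$$
Hence $W_{11}+W_{22}-2W_{12}=(J-W_{12})/(x(1-x))$. Also $W_{12}\le J/\mu$, where $\mu=\max(x,1-x)$. The change of variables $x=p+t(q-p)$ in (2) now gives (3). Since $x(1-x)=\mu(1-\mu)$, we have $(J-W_{12})/(x(1-x))\ge-J/\mu^2$, and part 3 follows.

Finally, suppose the shift is uniformly positive. Both curves then decrease from $J_{\mathbf p}$ to $0$. For $0<\epsilon<J_{\mathbf p}$, put $a=N_\epsilon(\mathbf p,\mathbf p)$ and $b=N_\epsilon(\mathbf p,\mathbf q)$, so that $1\le b\le a<\infty$. The gap between the curves at $N$ is the measure of the set of $\epsilon$ with $b\le N<a$. Thus
$$-\mathrm{Area}=\int_0^{J_{\mathbf p}}\sum_{N=b}^{a-1}\frac1N\,d\epsilon\ge\int_0^{J_{\mathbf p}}\log\frac ab\,d\epsilon=J_{\mathbf p}\log\mathrm{Speedup}.\qquad∎$$

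## B Proof of Optimality

Fix $p,q,c,\delta$ as in Theorem 5.2. Take $\beta\le1/9$. Set $\eta=0$ if $p>1/2$, and $\eta=\sqrt\beta$ otherwise. Throughout, $s\in\{p,q\}$ is the training proportion and $\bar s=1-s$. Note that $\bar s\ge1/2$ whenever $\eta>0$. We first choose $\beta$ small and then $d$ large.

### B.1 One Skill

Consider a skill of frequency $\pi$ and put $x=N\pi/d$. Its numbers of examples $B_1,B_2$ from the two tasks are binomial, with means $\lambda_1=sxd$ and $\lambda_2=(1-\eta)\bar sxd$. Let their inputs span subspaces $U_1,U_2$ of dimensions $R_1,R_2$.

The posterior of the matrix is uniform on a coset of $\{M:MU_1=0,\ M^\top U_2=0\}$. If $u\in U_1$, then $\Theta u$ is known. Otherwise it is uniform on a coset of $U_2^\perp$, which has dimension $d-R_2$. A fresh input lies outside a $j$-dimensional subspace with probability $\phi(j)=1-(2^j-1)/(2^d-1)$. Applying the same reasoning to task 2, we get
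$$\frac{L_N(p,s)}J=\sum_k\pi_k\,\ell_s^{(d)}(N,\pi_k)+\eta\bar p\Bigl(1-\frac{\eta\bar s}m\Bigr)^N,\tag{6}$$
where the last term is omitted if $\eta=0$, and
$$\ell_s^{(d)}(N,\pi)=\mathbb E\Bigl[p\,\phi(R_1)\Bigl(1-\frac{R_2}d\Bigr)+(1-\eta)\bar p\,\phi(R_2)\Bigl(1-\frac{R_1}d\Bigr)\Bigr].$$

Define
$$w=1-\eta\bar p,\qquad\kappa_s=(1-\eta)(p\bar s+\bar ps),\qquad\mu_s=\max\{s,(1-\eta)\bar s\},$$
$$\ell_s(x)=(w-\kappa_sx)\,\mathbf 1[\mu_sx<1].$$
We have $1/3\le\mu_s\le1$ and $\kappa_s\le w\mu_s$, so $0\le\ell_s\le1$.

**Lemma B.1 (Learning Curve of One Skill).** *With $x=N\pi/d$, the following hold.*

1. *If $d\to\infty$ and $x\to x_0\in(0,\infty)$ with $\mu_sx_0\ne1$, then $\ell_s^{(d)}(N,\pi)\to\ell_s(x_0)$.*
2. *We always have $\ell_s^{(d)}(N,\pi)\le\min\{1,36/x\}$.*
3. *If $x\le1/2$, then $|\ell_s^{(d)}(N,\pi)-\ell_s(x)|\le\rho_dx$, where $\rho_d=d\,\mathrm e^{d/2}/(2^d-1)\to0$.*

*Proof.* Extend the inputs from task $i$ to an infinite sequence. Let $D_i$ count those that fail to raise the rank before it reaches $d$. At rank $j$, a failure has probability at most $2^{j-d}$. Hence
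$$\mathbb ED_i\le\sum_{j\ge1}\frac1{2^j-1}\le2,\qquad\min\{B_i-D_i,d\}\le R_i\le B_i.$$

For part 1, $(B_i-\lambda_i)/d\to0$ in probability. If $\mu_sx_0<1$, then $R_i/d$ has the same limit as $\lambda_i/d$, and $\phi(R_i)\to1$. If $\mu_sx_0>1$, then with probability tending to one some rank equals $d$, and both terms of the loss vanish.

For part 2 we may assume $x\ge12$. The larger mean satisfies $\lambda_i\ge xd/3\ge4d$. If $R_i<d$, then $B_i\le\lambda_i/2$ or $D_i\ge\lambda_i/4$. By the Chebyshev and Markov inequalities, this has probability at most $12/\lambda_i\le36/x$.

For part 3, $\mathbb E\,2^{B_i}\le\mathrm e^{xd}$ gives
$$\mathbb E[1-\phi(R_i)]\le\frac{\mathrm e^{xd}-1}{2^d-1}\le\rho_dx.$$
Ranks only increase during training. So each of the $N$ steps adds to $B_i$ without adding to $R_i$ with probability at most $\rho_d\lambda_i/N$. Hence $(1-\rho_d)\lambda_i\le\mathbb ER_i\le\lambda_i$. It follows that $\mathbb E[\phi(R_1)(1-R_2/d)]$ is within $\rho_dx$ of $1-\lambda_2/d$, and likewise with the indices exchanged. Taking the weighted sum proves the claim. ∎

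### B.2 Many Skills

Rescale the budget as $t=N\pi_d/d$, and define
$$F_s(t)=\beta t^{-\beta}\int_0^t\ell_s(x)\,x^{\beta-1}dx+\eta\bar p\,\mathrm e^{-\bar st},\qquad C_s=\mu_s^{-\beta}\Bigl(w-\frac\beta{1+\beta}\frac{\kappa_s}{\mu_s}\Bigr).$$
For $t\ge3$, the first term of $F_s(t)$ equals $C_st^{-\beta}$. At the origin, $F_s(0)=1$ and $F_s'(0)=-\frac\beta{1+\beta}\kappa_s-\eta\bar p\bar s$.

**Lemma B.2 (Limiting Curves).** *Fix $\beta$. Let $d\to\infty$ and $N=N(d)\ge1$, with $t\to\tau\in[0,\infty]$.*

1. *If $0<\tau<\infty$, then $L_N(p,s)/J\to F_s(\tau)$.*
2. *If $\tau=\infty$, then $t^\beta L_N(p,s)/J\to C_s$.*
3. *If $\tau=0$, then $(L_N(p,s)/J-1)/t\to F_s'(0)$.*

*Proof.* Comparison with an integral gives
$$P_k:=\sum_{j\ge k}\pi_j=(1+O(1/d))\,(k/d)^{-\beta/(1-\beta)},$$
uniformly in $k\ge d$. Set $\pi(y)=\pi_k$ for $y\in(P_{k+1},P_k]$. Then $\pi(y)=(1+O(1/d))\,\pi_d\,y^{1/\beta}$, uniformly in $y\in(0,1]$. Substituting $y=(x/t)^\beta$, the sum in (6) becomes
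$$\int_0^1\ell_s^{(d)}(N,\pi(y))\,dy=\beta t^{-\beta}\int_0^t\ell_s^{(d)}\bigl(N,\pi((x/t)^\beta)\bigr)\,x^{\beta-1}dx.$$
In the last integral, $N\pi((x/t)^\beta)/d=(1+O(1/d))\,x$.

For parts 1 and 2, the integrand converges almost everywhere by Lemma B.1(1). For large $d$, Lemma B.1(2) bounds it by the integrable function $\min\{1,72/x\}\,x^{\beta-1}$, so dominated convergence applies. For part 3, Lemma B.1(3) shows that the sum equals $w-\frac\beta{1+\beta}\kappa_st+o(t)$.

When $\eta>0$, we have $m\sim\eta d/\pi_d\to\infty$. The last term of (6) is then $\eta\bar p\exp(-(1+o(1))\bar st)$, which contributes as claimed in each case. ∎

**Lemma B.3 (Comparison of the Limiting Curves).** *For all sufficiently small $\beta$:*

1. *$C_q<c^{-\beta}C_p$, and $F_q(t)<F_p(ct)$ for all $t\ge1/\beta$;*
2. *$F_q(t)<F_p(t)$ for all $t>0$, and $F_q'(0)<F_p'(0)$;*
3. *$F_q(1/\beta)>1-\delta$.*

*Proof.* As $\beta\to0$, we have $\eta\to0$, $w\to1$ and $C_s=w\,(1-\beta G(s)+o(\beta))$. Hence
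$$c^{-\beta}C_p-C_q=\beta\,\bigl(\Gamma(p,q)-\log c+o(1)\bigr),$$
which is positive. For $t\ge1/\beta$,
$$t^\beta\bigl(F_p(ct)-F_q(t)\bigr)\ge c^{-\beta}C_p-C_q-t\,\mathrm e^{-t/2},$$
and the last term is $o(\beta)$ uniformly in this range. This proves part 1. Part 3 follows from $F_q(1/\beta)\ge C_q\beta^\beta\to1$.

For part 2, first let $p>1/2$, so that $\eta=0$. Then $\kappa_q-\kappa_p=(p-q)(2p-1)>0$, which gives the inequality between the slopes. The function $\ell_p-\ell_q$ is positive on $(0,1/\mu_p)$ and nonpositive afterwards. So $\int_0^t(\ell_p-\ell_q)\,x^{\beta-1}dx$ first increases from zero and is then nonincreasing, with limit $(C_p-C_q)/\beta>0$. It is therefore positive for every $t>0$.

Now let $p\le1/2$. Since $|\ell_p(x)-\ell_q(x)|\le x$, the first terms of $F_p$ and $F_q$ differ by at most $\beta t$. For $t\le3$, the second terms satisfy
$$\eta\bar p\,(\mathrm e^{-\bar pt}-\mathrm e^{-\bar qt})\ge\tfrac12\sqrt\beta\,(p-q)\,\mathrm e^{-3}\,t\ge2\beta t$$
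once $\beta$ is small. Thus $F_p-F_q\ge\beta t$ on $[0,3]$, which also gives the inequality between the slopes. For $t\ge3$, we have $F_p-F_q\ge(C_p-C_q)t^{-\beta}>0$. ∎

*Proof of Theorem 5.2.* Fix $\beta$ as in Lemma B.3 and put $N_0=\lceil d/(\beta\pi_d)\rceil$. We claim that for all large $d$:

- (i) $L_N(p,q)<L_N(p,p)$ for every $N\ge1$;
- (ii) $L_N(p,q)<L_{\lceil c(N+1)\rceil}(p,p)$ for every $N\ge N_0$;
- (iii) $L_{N_0}(p,q)>(1-\delta)J$.

Suppose (i) fails for arbitrarily large $d$. Choose a failing budget for each such $d$, and pass to a subsequence on which $t$ converges in $[0,\infty]$. Each of the three cases of Lemma B.2 then contradicts Lemma B.3.

The same argument proves (ii). There the limit of $t$ lies in $[1/\beta,\infty]$ and $\lceil c(N+1)\rceil/N\to c$, so Lemma B.3(1) gives the contradiction. Claim (iii) follows from Lemma B.2(1) and Lemma B.3(3).

Now let $0<\epsilon\le(1-\delta)J$ and $b=N_\epsilon(p,q)$, which is finite by (i). By (iii), $b-1\ge N_0$. By (ii),
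$$\epsilon<L_{b-1}(p,q)<L_{\lceil cb\rceil}(p,p).$$
The matched curve is nonincreasing, so $N_\epsilon(p,p)>cb$. ∎

*Proof of Corollary 5.3.* A uniformly positive shift has $J_{\mathbf p},J_{\mathbf q}>0$, so all the upper bounds follow from Theorem 4.3. In part 3, the factors $J_{\mathbf q}/J_{\mathbf p}$ and $J_{\mathbf p}/J_{\mathbf q}$ cancel.

The instance in Theorem 5.2 has speedup at least $c^{1-\delta}$. Letting $c\uparrow\mathrm e^{\Gamma(p,q)}$ and $\delta\downarrow0$ proves part 1, and direct evaluation gives $\Gamma(1,0)=1$.

For part 2, make each task with $p_k>q_k$ a copy of task 1, and each remaining task a copy of task 2. The resulting two-task proportions differ by $\mathrm{TV}(\mathbf p,\mathbf q)$, and $\Gamma(p,q)\ge(p-q)^2/2$.

For part 3, take $p=1$ and $q=0$. Then $\eta=0$, and transposing every matrix exchanges the two tasks. The two shifts therefore have the same learning curves. ∎

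## C Proofs for Skills, Parities and Regression

*Proof of Theorem 6.1.* By (2), it suffices to show that each matrix $T_N$ is positive semidefinite. Condition on the training set $S$. Let $\iota_S(x,x')$ be the posterior mutual information between the labels of two fresh examples with inputs $x$ and $x'$. If task $k$ has input law $\nu_k$, then
$$(T_N)_{jk}=\mathbb E_S\iint\iota_S(x,x')\,d\nu_j(x)\,d\nu_k(x').$$

For skill sets,
$$\iota_S(x,x')=\sum_{i\text{ not seen in }S}H(\theta_i)\,\mathbf 1[i\in x]\,\mathbf 1[i\in x'].$$
So $T_N$ is an average of sums of positive semidefinite matrices of rank at most one.

For linear functions, let $V$ be the span of the training inputs. If $x$ and $x'$ have nonzero proportional images in $\mathbb F^n/V$, each label is uniform and determines the other, so $\iota_S=\log|\mathbb F|$. Otherwise the labels are independent given $S$. Thus
$$\iota_S(x,x')=\log|\mathbb F|\sum_\Lambda\mathbf 1[x+V\in\Lambda\setminus\{0\}]\,\mathbf 1[x'+V\in\Lambda\setminus\{0\}],$$
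where $\Lambda$ ranges over the one-dimensional subspaces of $\mathbb F^n/V$. This has the same form as before.

For regression, let $\Sigma$ be the posterior covariance kernel. Given $S$, the two labels are jointly Gaussian with correlation
$$\rho(x,x')=\frac{\Sigma(x,x')}{\sqrt{(\Sigma(x,x)+\sigma^2)(\Sigma(x',x')+\sigma^2)}}.$$
This also holds at $x=x'$, because the two noises are independent. The kernel $\rho$ is continuous and positive semidefinite, and $\sup|\rho|<1$. By the Schur product theorem,
$$\iota_S=-\tfrac12\log(1-\rho^2)=\sum_{i\ge1}\frac{\rho^{2i}}{2i}$$
is a bounded, continuous, positive semidefinite kernel. Its double integral against any signed measure $\sum_kv_k\nu_k$ is nonnegative, so $\mathbf v^\top T_N\mathbf v\ge0$. ∎
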